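\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage{braket}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\inner}{int}
\newcommand{\n}{\overline}

\title[Preparing weighted \MakeLowercase{d}-DNNF states]{Preparing weighted \MakeLowercase{d}-DNNF states by a single induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hegeman, Lee and Laarman proved that a quantum state given as a weighted d-DNNF
is prepared exactly by a linear-size circuit of $CX$ and single-qubit gates,
which can be found in linear time with unit-cost complex arithmetic.
We prove their theorem, with all of its resource bounds,
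using a simpler circuit whose correctness is one short induction.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Most quantum states need exponentially large circuits,
so it is useful to know which classical descriptions guarantee small ones.
Hegeman, Lee and Laarman \cite{HLL} showed that weighted d-DNNF,
a weighted form of a standard knowledge compilation language \cite{Darwiche}, is such a description.
If $D$ is a weighted d-DNNF and $\sum_x D(x)\ket x$ is a unit vector,
then $O(|D|)$ gates in depth $O(\depth(D)\log|D|)$ suffice to prepare it.

Their circuit builds a superposition of the certificates of $D$
and then has to erase them.
To do so it evaluates $D$ on a second family of ancillas,
uses the second family to clear the first,
and finally clears the second.

We avoid the separate erasure of certificates.
Each gate of $D$ gets one register, which is to record the term of the gate that is nonzero.
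Some registers are guessed before the assignment $x$ is written,
and the others are computed afterwards.
Determinism makes every guess correct.
The registers therefore end up holding an ordinary evaluation of $D$ on $x$,
and running that evaluation backwards clears them.
The proof of this, Lemma~\ref{lem:main}, treats AND- and OR-gates alike.
Certificates appear only in the definition of one of the two target states.

\subsection*{Structure of the paper}
Sections~\ref{sec:defs} and~\ref{sec:results} contain the definitions and statements,
and Section~\ref{sec:overview} illustrates the idea.
The normalized case is proved in Sections~\ref{sec:algorithm} to~\ref{sec:complexity},
with the translation to elementary gates in Appendix~\ref{app:gates}.
Section~\ref{sec:general} deduces the general case.
Section~\ref{sec:related} records what is owed to earlier work.

\section{Definitions}\label{sec:defs}
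The setting and conventions are those of \cite{HLL}.

\subsection{Weighted d-DNNF}
Consider an arithmetic circuit $D$ whose leaves are literals $x_j$ and $\n{x_j}=1-x_j$
over Boolean variables $x_1,\dots,x_n$.
Its internal gates, which form the set $\inner(D)$,
are products (AND-gates) and sums with nonzero complex weights (OR-gates).
The output gate $r$ is internal, all gates can be reached from it,
and no literal labels two leaves.
We write $\var(g)$ for the nonempty set of variables occurring at or below $g$,
so $\var(r)=\{x_1,\dots,x_n\}$.
The size $|D|$ counts gates and wires.
The \emph{level} of $g$ is the length of a longest path from $r$ to $g$,
and $\depth(D)$ is the largest level.

We write every internal gate as a sum of \emph{terms},
\begin{equation}\label{eq:terms}
	g=\sum_{i=1}^{d} w_i\prod_{a\in C_i}a .
\end{equation}
An AND-gate has one term, of weight $1$, containing all its children.
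An OR-gate has one term for each child.
The circuit is a \emph{weighted d-DNNF} if every internal gate is
\begin{itemize}
	\item \emph{deterministic}: at each $x\in\{0,1\}^n$, at most one term is nonzero;
	\item \emph{decomposable}: the factors of each term have pairwise disjoint variable sets.
\end{itemize}
It is a \emph{weighted 2-d-DNNF} if in addition every gate has at most two children and at most two parents.
(Unary AND-gates, which \cite{HLL} excludes here, do no harm.)
It is \emph{normalized} if $\sum_i|w_i|^2=1$ at every internal gate.

\subsection{The two states}
If $g(x)\ne0$, the \emph{certificate} of $g$ at $x$ is the subcircuit
reached from $g$ by following nonzero terms.
Let $s_g(x)$ be the number of variables in it, and put $s_g(x)=0$ if $g(x)=0$.
The target vectors are
\[
	S_1(D)=\sum_x D(x)\ket x,
	\qquad
	S_2(D)=\sum_x \frac{D(x)}{\sqrt{2^{\,n-s_r(x)}}}\ket x .
\]

For $\lambda>0$, let $g^{(\lambda)}$ be the function computed at $g$
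when every leaf is multiplied by $\lambda$.
Then $g^{(\lambda)}(x)=\lambda^{s_g(x)}g(x)$ by induction:
at most one term is nonzero, and within it the exponents add by decomposability.
We abbreviate $g^{(\sqrt2)}$ to $\hat g$.
Thus $\hat g$ has the same zeros as $g$, and
\begin{equation}\label{eq:s2}
	S_2(D)=2^{-n/2}\sum_x\hat r(x)\ket x .
\end{equation}

\subsection{Quantum state preparation}
A \emph{state} is a unit vector.
A circuit \emph{prepares} $\psi$ if it maps $\ket{0\cdots0}$ exactly to $\psi\otimes\ket{0\cdots0}$,
where the second factor consists of the ancillas.
The allowed gates are $X$, $CX$ and the elements
\[
	U(p,q)=\begin{pmatrix}p&-q^*\\ q&p^*\end{pmatrix},\qquad |p|^2+|q|^2=1,
\]
of $SU(2)$.
As in \cite{HLL}, a circuit description may leave the order of commuting subcircuits open,
and depth refers to the best schedule.
All running times charge unit cost for $+,\times,\div,|\cdot|,\sqrt{\cdot}$ on complex numbers.

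\section{Main results}\label{sec:results}
The following are Theorem~4, Theorem~5 and Corollary~6 of \cite{HLL}.

\begin{theorem}\label{thm:normalized}
	Let $D$ be a normalized weighted 2-d-DNNF.
	Then $S_2(D)$ is prepared by a circuit of size $O(|D|)$ and depth $O(\depth(D))$
	with at most $2|\inner(D)|-2$ ancillas.
	A description of the circuit is computable in time $O(|D|)$,
	or in constant time on polynomially many processors.
\end{theorem}

\begin{theorem}\label{thm:binary}
	Let $D$ be a weighted 2-d-DNNF and let $\psi\in\{S_1(D),S_2(D)\}$ be a state.
	Then $\psi$ is prepared by a circuit of size $O(|D|)$ and depth $O(\depth(D))$
	with at most $2|\inner(D)|-2$ ancillas,
	computable in time $O(|D|)$.
\end{theorem}

\begin{corollary}\label{cor:general}
	Let $D$ be a weighted d-DNNF and let $\psi\in\{S_1(D),S_2(D)\}$ be a state.
	Then $\psi$ is prepared by a circuit of size $O(|D|)$ and depth $O(\depth(D)\log|D|)$
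	on $O(|D|)$ qubits, computable in time $O(|D|)$.
\end{corollary}

\section{Construction overview}\label{sec:overview}
The \emph{trace} of an assignment $x$ lists, for each internal gate,
the index of its nonzero term, or $0$ if it has none.
We prepare $S_2(D)$ with the trace attached to each $\ket x$, and then remove the trace.

The \emph{guess layer} runs downwards, starting with a request to $r$.
A requested gate stores index $i$ with amplitude $w_i$, and so requests the gates in $C_i$.
The variables are then set to satisfy the requested literals, and those left free are set to $\ket+$.
The \emph{fill layer} runs upwards and evaluates the gates that were not requested.
The \emph{erase layer} is the evaluation of all gates, run backwards.

\begin{example}
	Let $g_1=x_2x_3$, $g_2=\n{x_1}g_1$, $g_3=x_1x_2$ and $r=g_4=pg_3+qg_2$,
	where $|p|^2+|q|^2=1$.
	Guessing and setting the variables gives
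	\[
		p\ket{11+}\ket{0,0,1,1}+q\ket{011}\ket{1,1,0,2}.
	\]
	At $x=111$ the gate $g_1$ is nonzero although it was not requested.
	The fill layer records this:
	\[
		\tfrac p{\sqrt2}\ket{110}\ket{0,0,1,1}
		+\tfrac p{\sqrt2}\ket{111}\ket{1,0,1,1}
		+q\ket{011}\ket{1,1,0,2}.
	\]
	Every assignment now carries its trace.
	Erasing leaves $p\ket{11+}+q\ket{011}$.
\end{example}

\section{The state preparation algorithm}\label{sec:algorithm}
Let $D$ be a normalized weighted 2-d-DNNF.
List its internal gates as $g_1,\dots,g_m=r$, with children before parents.

There is one qubit for each variable and one register for each $g_k$.
If $g_k$ has $d$ terms, register $k$ holds a value in $\{0,\dots,d\}$.
For $d=1$ it is a single \emph{flag} qubit.
For $d=2$ it is a flag followed by a \emph{choice} qubit,
and $0,1,2$ are encoded as $00,10,11$.
(The unused string $01$ is read as $0$.)

In a basis state, a gate or literal $a$ is \emph{requested}
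if $a=r$, or if the register of some parent holds the index of a term containing $a$.
The circuit is made of the following \emph{blocks},
in which $d$, $w_i$ and $C_i$ refer to \eqref{eq:terms} for $g_k$.
\begin{itemize}
	\item $G_k$ flips the flag of $g_k$ if $g_k$ is requested.
		Then, controlled on the flag, it applies $U(w_1,w_2)$ to the choice qubit if $d=2$,
		or the phase $w_1$ if $d=1$.
		So a register in state $\ket0$ becomes $\sum_iw_i\ket i$ if $g_k$ is requested,
		and stays $\ket 0$ otherwise.
	\item $V_j$ acts on the qubit of $x_j$.
		It applies $X$ if the literal $x_j$ is requested,
		the Hadamard gate if neither $x_j$ nor $\n{x_j}$ is,
		and nothing otherwise.
	\item $E_k$ evaluates $g_k$.
		It XORs into register $k$ the code of the least $i$ such that all of $C_i$ is true,
		or of $0$ if there is no such $i$.
		Here an internal gate counts as true if its flag is $1$,
		and a literal is read from its variable qubit.
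	\item $F_k$ applies $E_k$ if $g_k$ is not requested, and does nothing otherwise.
\end{itemize}
With the rightmost factor acting first, define
\[
	Q_0=V_1\cdots V_n,
	\qquad
	Q_k=F_k\,Q_{k-1}\,G_k,
	\qquad
	Q(D)=E_1\cdots E_m\,Q_m .
\]
The $G_k$, $F_k$ and $E_k$ form the guess, fill and erase layers.

\section{Correctness}\label{sec:correctness}
Let $t_1(x),\dots,t_m(x)$ be the trace of $x$.
For $f:\{0,1\}^n\to\mathbb C$ and $0\le k\le m$, put
\[
	\ket f_k=2^{-n/2}\sum_x f(x)\ket x\ket{t_1(x),\dots,t_k(x)} ,
\]
a vector on the variable qubits and the first $k$ registers.
By determinism, $g_l(x)\neq0$ if and only if $t_l(x)\ne0$.
So $E_k$ computes $t_k(x)$ from $x$ and the earlier entries of the trace.
As $E_k$ is an involution,
\begin{equation}\label{eq:eval}
	E_k\quad\text{exchanges}\quad \ket f_{k-1}\ket0\quad\text{and}\quad\ket f_k .
\end{equation}
For a set $A$ of gates, write $\hat A=\prod_{a\in A}\hat a$.

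\begin{lemma}\label{lem:main}
	Let $y$ assign values to registers $k+1,\dots,m$.
	Among the literals and $g_1,\dots,g_k$, let $A$ be the set of those requested in $\ket{0\cdots0}\ket y$.
	If the members of $A$ have pairwise disjoint variable sets, then
	\[
		Q_k\ket{0\cdots0}\ket y=\ket{\hat A}_k\ket y .
	\]
\end{lemma}
\begin{proof}
	For $k=0$, the set $A$ consists of literals on distinct variables.
	So $\ket{\hat A}_0$ is the product state whose $j$th qubit is
	$\ket1$ if $x_j\in A$, is $\ket0$ if $\n{x_j}\in A$, and is $\ket+$ otherwise.
	This is what $Q_0$ produces.

	Let $k\ge1$ and $g=g_k$.
	Whether $g$ is requested depends only on $y$.

	If $g\notin A$, then $G_k$ does nothing.
	By induction $Q_{k-1}$ produces $\ket{\hat A}_{k-1}\ket0\ket y$,
	and by \eqref{eq:eval} $F_k$ turns this into $\ket{\hat A}_k\ket y$.

	If $g\in A$, then $G_k$ puts $\sum_iw_i\ket i$ in register $k$.
	The set belonging to $k-1$ and the values $(i,y)$ is $A_i=(A\setminus\{g\})\cup C_i$.
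	The variable sets of the members of $C_i$ are disjoint nonempty subsets of $\var(g)$.
	Hence the union is disjoint and $A_i$ satisfies the hypothesis.
	By induction, and since $F_k$ does nothing, the result is
	\[
		\sum_iw_i\ket{\hat A_i}_{k-1}\ket i\ket y .
	\]
	Wherever $\hat A_i(x)\ne0$, the $i$th term of $g$ is nonzero, so $t_k(x)=i$ by determinism.
	Therefore $\ket{\hat A_i}_{k-1}\ket i=\ket{\hat A_i}_k$.
	Finally, $\sum_iw_i\hat A_i=\hat A$ by \eqref{eq:terms}.
\end{proof}

\begin{corollary}\label{cor:correct}
	$Q(D)$ prepares $S_2(D)$.
\end{corollary}
\begin{proof}
	For $k=m$ we have $A=\{r\}$, so $Q_m$ produces $\ket{\hat r}_m$.
	By \eqref{eq:eval}, the blocks $E_m,\dots,E_1$ take this to $\ket{\hat r}_0\ket{0\cdots0}$,
	and $\ket{\hat r}_0=S_2(D)$ by \eqref{eq:s2}.
\end{proof}

\section{Complexity}\label{sec:complexity}
\begin{proof}[Proof of Theorem~\ref{thm:normalized}]
	By Corollary~\ref{cor:correct}, only the resource bounds remain.
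	Appendix~\ref{app:gates} turns each block into $O(1)$ allowed gates,
	in constant time and without extra qubits, so we may count blocks.

	\emph{Size and depth.}
	There are $3m+n=O(|D|)$ blocks.
	Each changes only its own register or variable qubit, and is controlled by its neighbors in $D$.
	As degrees are bounded, each block shares qubits with $O(1)$ others.
	A greedy coloring thus splits the blocks into $O(1)$ classes,
	each consisting of blocks on disjoint qubits.
	Two blocks of one layer commute unless their gates are parent and child,
	because otherwise they share only controls.
	The $V_j$ commute for the same reason.
	So we may run the $V_j$ class by class,
	and each layer level by level and class by class within a level.
	The depth is $O(\depth(D))$.

	\emph{Ancillas.}
	The registers have $m+b$ qubits, where $b$ is the number of binary OR-gates.
	The flag of $r$ is set to $1$ by $G_m$ and is only read until $E_m$ clears it,
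	so we replace it by the constant $1$.
	This leaves $m+b-1$ ancillas, which is at most $2m-2$ unless $b=m$.
	If $b=m$, determinism forces $g_1=p\,\n{x_j}+q\,x_j$ for some $j$.
	This gate is nowhere zero, and no gate of $D$ is identically zero, since all are literals or deterministic sums.
	By determinism, $g_1$ then has no parent.
	Hence $g_1=r$, and $U(p,q)$ prepares $S_2(D)$ without ancillas.

	\emph{Time.}
	Name the qubits after their gates and variables.
	Each block, with its order relative to the blocks of its parents and children,
	is then determined by a constant-size neighborhood in $D$.
	If the input does not list these neighborhoods, they are found in linear time,
	or in constant time with one processor for each triple of gates.
	This gives both time bounds.
	The levels and the coloring, and hence the schedule above, are computable in linear time.
\end{proof}

\section{Preparing \texorpdfstring{$S_1(D)$}{S1(D)} and the general case}\label{sec:general}
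\begin{proof}[Proof of Theorem~\ref{thm:binary}]
	Take $\lambda=1$ if $\psi=S_1(D)$, and $\lambda=\sqrt2$ otherwise.
	Then $\psi$ is a positive multiple of $\sum_xr^{(\lambda)}(x)\ket x$.
	Put $N_a=\lambda/\sqrt2$ for each literal $a$.
	At each gate \eqref{eq:terms}, working upwards, put
	\[
		W_i=w_i\prod_{a\in C_i}N_a,
		\qquad
		N_g=\Big(\sum_i|W_i|^2\Big)^{1/2},
		\qquad
		w_i'=W_i/N_g .
	\]
	This takes linear time, every $N_g$ is positive, and AND-gates keep weight $1$.
	Terms never cancel, so changing the nonzero weights does not change where any gate vanishes.
	The $w_i'$ therefore define a normalized weighted 2-d-DNNF $D'$ on the same graph.
	The functions $g^{(\lambda)}/N_g$ equal $\sqrt2\,g$ at the leaves
	and satisfy \eqref{eq:terms} with the weights $w_i'$,
	so they are the functions $\hat g$ of $D'$.
	By \eqref{eq:s2}, $S_2(D')$ is a positive multiple of $\psi$.
	Theorem~\ref{thm:normalized} prepares $S_2(D')$,
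	which is thus a unit vector and equals $\psi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
	Replace each gate with more than two children by a balanced binary tree of gates of the same type.
	For an OR-gate, keep the old weights on the wires from the old children and give the other wires weight $1$.
	Then connect each gate with more than two parents to them
	through a balanced binary tree of unary OR-gates of weight $1$.
	In linear time this yields a weighted 2-d-DNNF of size $O(|D|)$ and depth $O(\depth(D)\log|D|)$.
	The functions $r^{(\lambda)}$ are unchanged, and hence so are $S_1$ and $S_2$.
	Apply Theorem~\ref{thm:binary}.
\end{proof}

\section{Related work}\label{sec:related}
\subsection{The original proof}
The results are due to Hegeman, Lee and Laarman \cite{HLL},
whose proof is the only earlier one we know.
From it we keep the top-down choice of terms
and the idea that evaluating $D$ recovers those choices.
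The coloring argument, the removal of the constant root qubit,
and the recurrence for $N_g$ (see the end of their Section~8) also come from there.

The difference lies in where a choice is stored.
In \cite{HLL} it is marked on the chosen child.
The marks describe a certificate, which differs from the set of nonzero gates,
and the two are kept in separate families of ancillas.
The circuit makes four passes over $D$.
Its analysis uses an induction over partial certificates, split by gate type,
and a separate argument, based on certificates being trees, that the marks are cleared
\cite[Lemmas~8, 10 and~11]{HLL}.

Here a choice is stored at the gate that makes it, where it is already an entry of the trace.
This removes the second family of ancillas and the pass that clears the marks,
together with the proof for that pass.
Literal children need no special treatment in the guess layer,
since each variable is written by a single block.
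The ancilla count is at most $m+b-1$ as well as at most $2m-2$.
Our blocks have more controls than those of \cite{HLL},
and we claim no improvement in the constant of the gate count.

\subsection{Other related work}
Tanaka, Yamasaki and Murao \cite{TYM} had earlier obtained linear-size circuits
for weighted free binary decision diagrams.
Aaronson \cite[Theorem~6]{Aaronson} gave polynomial-size circuits for orthogonal state trees,
which are built from orthogonal sums and tensor products without shared subcircuits.
In Lemma~\ref{lem:main}, sharing is handled by carrying a set of requested gates through the induction.
Writing each register under the control of its parents is the method of
Low, Yoder and Chuang \cite{LYC} for Bayesian networks.
The erase layer is Bennett's uncomputation \cite{Bennett}.

\begin{thebibliography}{9}
\bibitem{Aaronson}
S.~Aaronson.
Multilinear formulas and skepticism of quantum computing.
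arXiv:quant-ph/0311039, 2003.

\bibitem{Barenco}
A.~Barenco, C.~H.~Bennett, R.~Cleve, D.~P.~DiVincenzo, N.~Margolus, P.~Shor, T.~Sleator, J.~A.~Smolin and H.~Weinfurter.
Elementary gates for quantum computation.
\emph{Physical Review A} 52:3457--3467, 1995.

\bibitem{Bennett}
C.~H.~Bennett.
Logical reversibility of computation.
\emph{IBM Journal of Research and Development} 17:525--532, 1973.

\bibitem{Darwiche}
A.~Darwiche.
On the tractable counting of theory models and its application to truth maintenance and belief revision.
\emph{Journal of Applied Non-Classical Logics} 11:11--34, 2001.

\bibitem{HLL}
S.~Hegeman, J.~H.~Lee and A.~Laarman.
Quantum state preparation for weighted d-DNNF.
arXiv:2610.02094, 2026.

\bibitem{LYC}
G.~H.~Low, T.~J.~Yoder and I.~L.~Chuang.
Quantum inference on Bayesian networks.
arXiv:1402.7359, 2014.

\bibitem{TYM}
Y.~Tanaka, H.~Yamasaki and M.~Murao.
Quantum state preparation via free binary decision diagram.
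arXiv:2407.01671, 2024.
\end{thebibliography}

\appendix

\section{Reducing the gate set}\label{app:gates}
We use two standard facts from \cite{Barenco}.
\begin{enumerate}
	\item Every unitary on finitely many qubits is a product of $CX$ gates and single-qubit unitaries
		on those same qubits (Section~8).
	\item If $W=R_z(\alpha)R_y(\theta)R_z(\beta)$ is an Euler decomposition of $W\in SU(2)$,
		then controlled-$W$ is a product of two $CX$ gates and the three $SU(2)$ gates
		$R_z(\alpha)R_y(\theta/2)$, $R_y(-\theta/2)R_z(-(\alpha+\beta)/2)$ and $R_z((\beta-\alpha)/2)$
		(Lemmas~4.3 and~5.1).
\end{enumerate}
The weights occur only in the second step of $G_k$.
This step is either the single-qubit gate $\operatorname{diag}(1,w_1)$,
or a controlled $U(w_1,w_2)$, to which (2) applies.
Halving an angle amounts to taking a square root,
so the entries of the three gates are obtained from $w_1,w_2$ in $O(1)$ operations.
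Everything else in the blocks comes from a finite list of unitaries that does not depend on $D$,
and we decompose these once by (1).

A single-qubit unitary $M$ is $\sqrt{\det M}$ times an element of $SU(2)$.
So each block is a known phase $\omega$ times a product of $O(1)$ allowed gates.
To supply the phase, apply $U(\omega,0)$ to one of the block's qubits
at the very start of the circuit, when that qubit is $\ket0$.
(If removing the flag of $r$ has reduced $G_m$ to a scalar, use any qubit.)
Each qubit receives $O(1)$ of these gates, so they add $O(1)$ to the depth.

\end{document}
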